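# Sampled-Data Disturbance Rejection with Unknown Model Order: Factorial Lower Bound and a Nonlinear Controller with Optimal Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integrator whose disturbance has a $p$-th derivative bounded by $D$, the implicit sliding-mode controller of Andritsch, Koch and Moreno achieves the accuracy $T^{p+1}D$ at the sampling instants, where $T$ is the sampling time. Its design uses $p$. We determine how far this guarantee extends when $p$ is unknown, for noise-free samples and deterministic causal controllers whose settling time is uniform over each disturbance class. A single controller can guarantee accuracies $A_pT^{p+1}D$ for all $p$ simultaneously. For each $A_0=\Lambda>2$, the best possible growth is $A_p=((\rho(\Lambda)+o(1))p)^p$. We characterize $\rho$ and show that $\rho(1+\cosh(\pi/\sqrt c))=8c/\pi^3$ for every positive integer $c$. A max–min combination of linear predictors attains this growth, whereas every linear controller, even a time-varying one, has $A_p^{1/p}/p\to\infty$. The original constant $A_p=1$ can be kept on a range of large orders whose endpoints have any fixed ratio below $1+\pi\ln(\pi/e)\approx1.4547$, and on none with a larger fixed ratio.

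## 1 Introduction

Sliding-mode algorithms are designed for disturbances with a bounded derivative of a given order $p$. First-order sliding-mode control corresponds to $p=0$ and the super-twisting algorithm by Levant (1993) to $p=1$. Building on the differentiator by Levant (2003), Andritsch et al. (2026) obtained a robust exact sliding-mode controller (RESMC) for every $p$. In the nominal case of an integrator chain as disturbance model, its proper implicit discretization has the accuracy $T^{p+1}D$. Here $D$ is the actual bound of the $p$-th derivative, which may be smaller than the bound used for tuning. The controller thus benefits from a small disturbance without being told its size. The order $p$, however, is fixed by the design.

Limits on the achievable accuracy have also been studied for a known order. Lower bounds were given by Seeber and Andritsch (2025) for $p=1$, by Andritsch et al. (2026) for general $p$, and by Zapf et al. (2026) for a double integrator. Seeber and Haimovich (2026) treat optimal differentiation of a given order. In statistics, unknown smoothness is known to cost accuracy, see Lepskii (1990) and Cai and Low (2005), but that cost stems from random noise.

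The closest mathematical results come from sigma-delta quantization. Güntürk (2003) constructed causal filters of bounded $\ell^1$ norm with a zero of arbitrary order at frequency zero, and their error constants grow factorially. Deift et al. (2011) optimized this growth among filters with the minimal number of taps. Related bounds on the degree of such filters are due to Borwein et al. (2013).

In this paper we ask which accuracies one controller can guarantee for several orders $p$ at once, in the nominal case and at the sampling instants. The answer requires the optimal growth among *all* filters, which turns out to be strictly smaller than that of Deift et al. (2011). The problem, including the required uniform settling time, is stated in Section 2. The contributions are:

- a controller that needs neither $p$ nor $D$ and has an accuracy proportional to $T^{p+1}D$ for every $p$ (Section 3);
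- filters for this controller that give the constants $((\rho(\Lambda)+o(1))p)^p$ (Section 4);
- a lower bound with the same $\rho(\Lambda)$ for all deterministic causal controllers, and a proof that linear controllers attain no finite $\rho$ (Section 5);
- the asymptotically widest range of orders on which the accuracy $T^{p+1}D$ itself can be retained (Section 6).

Section 7 gives examples and Section 8 concludes.

**Notation:** The variable $z$ stands for the unit delay. $\mathcal W$ is the algebra of real power series $F(z)=\sum_{j\ge0}f_jz^j$ with $\|F\|=\sum_j|f_j|<\infty$. We call $F$ *normalized* if $F(0)=1$. We write
$$\zeta(z)=\frac{1+z}{1-z},\qquad S(\omega)=\frac{\sin(\omega/2)}{\omega/2},\qquad \beta=\ln\frac{\pi}{e}.$$
The map $\zeta$ takes the unit disc onto the right half-plane, and $S\ge2/\pi$ on $[0,\pi]$. Every normalized $F\in\mathcal W$ satisfies the Poisson–Jensen inequality, see, e.g., Rudin (1987),
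$$\ln|F(x)|\le\frac1\pi\int_0^\pi \Pi_x(\omega)\ln|F(e^{\mathrm i\omega})|\,d\omega,\qquad \Pi_x(\omega)=\frac{1-x^2}{|e^{\mathrm i\omega}-x|^2},\quad 0\le x<1.\tag{1}$$
If $F$ is analytic in the disc with bounded derivative, the Cauchy–Schwarz inequality and Parseval's identity give
$$\|F\|\le|F(0)|+2\Big(\frac1{2\pi}\int_{-\pi}^{\pi}|F'(e^{\mathrm i\omega})|^2d\omega\Big)^{1/2}.\tag{2}$$

## 2 Problem Description

We consider the tracking error dynamics
$$\dot\sigma(t)=u_k+w(t),\qquad t\in[kT,(k+1)T),\tag{3}$$
with known $T>0$ and exact samples $\sigma_k=\sigma(kT)$. This is the nominal case of Andritsch et al. (2026) with zero reference and unit input gain. A *controller* is any sequence of deterministic maps $u_k=\kappa_k(\sigma_0,\dots,\sigma_k)$. It is *linear* if every $\kappa_k$ is linear, so linear controllers may be time-varying.

For $p\ge1$, let $\mathcal D_p(D)$ be the set of $w:[0,\infty)\to\mathbb R$ such that $w^{(p-1)}$ is locally absolutely continuous and $|w^{(p)}|\le D$ almost everywhere. Let $\mathcal D_0(D)$ be the set of measurable $w$ with $|w|\le D$.

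**Definition 1.** A controller has the *accuracy constant* $A_p\in(0,\infty)$ at order $p$ if there is $\bar D>0$ with the following property. For each $D\in[0,\bar D]$ there is an index $k_c$ such that
$$|\sigma_k|\le A_pT^{p+1}D\qquad\forall k\ge k_c\tag{4}$$
holds for $\sigma_0=0$ and all $w\in\mathcal D_p(D)$ with $w(0)=\dots=w^{(p-1)}(0)=0$. The constant holds *globally* if (4) is valid, with $k_c$ depending only on $p$, for all $D\ge0$, all $\sigma_0$ and all $w\in\mathcal D_p(D)$.

Our lower bounds assume only the first property, which concerns small disturbances starting from rest. Our constructions provide the global one.

**Remark 2.** With its state initialized at zero, the proper implicit RESMC of order $p$ stays in its deadbeat regime for such disturbances. It therefore has the accuracy constant $A_p=1$.

### 2.1 Transformation to a Prediction Problem

With the averages $w_k=\frac1T\int_{kT}^{(k+1)T}w(t)\,dt$, the samples obey $\sigma_{k+1}=\sigma_k+Tu_k+Tw_k$. Hence $w_0,\dots,w_{k-1}$ are known at step $k$. For a prediction $\hat w_k$ computed from them, the control law
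$$u_k=-\frac{\sigma_k}{T}-\hat w_k\qquad\text{yields}\qquad\sigma_{k+1}=T(w_k-\hat w_k).\tag{5}$$
A normalized polynomial $R=\sum_jr_jz^j$ defines the linear predictor $\hat w_k[R]=-\sum_{j\ge1}r_jw_{k-j}$, where $w_j=0$ for $j<0$. Its error is $(Rw)_k=\sum_{j\ge0}r_jw_{k-j}$.

**Lemma 3.** Let $R=(1-z)^pG$ be a polynomial of degree $d$. There is a function $K$, supported in $[0,d+1]$, such that
$$|(Rw)_k|\le\|K\|_{L^1}T^pD\le\|G\|\,T^pD\qquad\forall w\in\mathcal D_p(D),\ k\ge d.\tag{6}$$
Its Fourier transform has modulus $|R(e^{\mathrm i\omega})S(\omega)|/|\omega|^p$.

**Proof.** Let $M$ be the convolution of $p+1$ copies of the indicator function of $[0,1]$, and put $K(x)=\sum_jg_jM(x-j)$. We have $w_k=\int_0^1w((k+1-x)T)\,dx$. Applying $v(t)-v(t-T)=T\int_0^1\dot v(t-xT)\,dx$ a total of $p$ times gives
$$(Rw)_k=T^p\int_0^{d+1}K(x)\,w^{(p)}((k+1-x)T)\,dx .$$
Since $M\ge0$ has integral one, (6) follows. The Fourier transform of $K$ has modulus $|G(e^{\mathrm i\omega})||S(\omega)|^{p+1}$, and $|1-e^{\mathrm i\omega}|=|\omega S(\omega)|$. ∎

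**Remark 4.** In Definition 1, $k_c$ does not depend on the particular disturbance. The convergence result of Seeber (2025, Theorem 3.8) is uniform in the same way, and our lower bounds need this uniformity. To see why, fix $P$ and always use, among $(1-z)^0,\dots,(1-z)^P$, the filter whose largest error since step $P$ is smallest. If $w\in\mathcal D_p(D)$ with $p\le P$, a filter whose error has exceeded $T^pD$ is never used again. Thus (4) with $A_p=1$ fails only finitely often. These failures can occur arbitrarily late, however, so there is no time after which the accuracy is guaranteed.

## 3 Order-Independent Controller

We design one linear predictor for each *pair* of orders and then combine all of them. Let $\Lambda>2$, $G_0=1$, and let $G_1,G_2,\dots$ be normalized polynomials with
$$\|(1-z)^mG_m\|\le\Lambda.\tag{7}$$
For $q\le p$ define
$$R_{q,p}=R_{p,q}=(1-z)^pG_{p-q}.$$
Let $P_k$ be the largest integer such that all $R_{q,p}$ with $q,p\le P_k$ have degree at most $k$. Then $0\le P_k\le k$ and $P_k\to\infty$. The proposed controller is (5) with
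$$\boxed{\ \hat w_k=\max_{0\le q\le P_k}\ \min_{0\le p\le P_k}\ \hat w_k[R_{q,p}]\ }\tag{8}$$
The idea of combining pairwise linear estimates by a maximum and a minimum is taken from statistical estimation on unions of convex sets, see Juditsky and Nemirovski (2020).

**Lemma 5.** The controller (5), (8) has, globally and at every order $p\ge0$, the accuracy constant
$$A_p=\max\{\Lambda,\|G_1\|,\dots,\|G_p\|\}.\tag{9}$$
The bound (4) holds for $\sigma_{k+1}$ whenever $P_k\ge p$.

**Proof.** Let $w\in\mathcal D_p(D)$, $P_k\ge p$ and $\varepsilon=A_pT^pD$. The quotient $R_{q,p}/(1-z)^p$ equals $G_{p-q}$ for $q\le p$ and $(1-z)^{q-p}G_{q-p}$ for $q>p$. In both cases its norm is at most $A_p$. By Lemma 3, all predictions in row $p$ and in column $p$ of the array in (8) lie within $\varepsilon$ of $w_k$.

The minimum of row $p$ is therefore at least $w_k-\varepsilon$. The minimum of any row is at most its entry in column $p$, hence at most $w_k+\varepsilon$. Thus $|\hat w_k-w_k|\le\varepsilon$, and (5) gives the claim. ∎

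Polynomials satisfying (7) are provided by the following result of Güntürk (2003), see also Deift et al. (2011). For positive integers $c$ and $m$, let $n_i=1+ci^2$ for $0\le i<m$. Then
$$(1-z)^mG_m(z)=1-\sum_{i=0}^{m-1}z^{n_i}\prod_{j\ne i}\frac{n_j}{n_j-n_i}\tag{10}$$
defines a normalized polynomial $G_m$, and
$$\|(1-z)^mG_m\|\le\Lambda_c:=1+\cosh\frac{\pi}{\sqrt c},\qquad\|G_m\|=\frac1{m!}\prod_{i=0}^{m-1}n_i.\tag{11}$$
Since $\Lambda_c\to2$ as $c\to\infty$, condition (7) can be met for every $\Lambda>2$ and every $m$.

**Corollary 6.** The controller (5), (8), (10) with $c=1$ has $A_0=12.6$ globally. For every $p\ge1$, every $\sigma_0$ and every $w\in\mathcal D_p(D)$ it achieves
$$|\sigma_k|\le\max\Big\{12.6,\ 3.68\,\frac{(p-1)!}{p}\Big\}\,T^{p+1}D\qquad\forall k\ge(p-1)^2+2 .$$

**Proof.** We have $\Lambda_1<12.6$. By (11), $\|G_m\|$ is nondecreasing in $m$ and
$$\|G_p\|\le\frac{(p-1)!}{p}\prod_{i\ge1}(1+i^{-2})=\frac{(p-1)!}{p}\,\frac{\sinh\pi}{\pi}.$$
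All filters with both indices at most $p$ have degree at most $(p-1)^2+1$. Apply Lemma 5. ∎

**Remark 7.** The filters in row and column $p$ have norm at most $2^p\Lambda$, and measurement noise bounded by $N$ changes each reconstructed $w_j$ by at most $2N/T$. The proof of Lemma 5 thus shows that such noise adds at most $2^{p+1}\Lambda N$ to (4), although (8) uses filters of unbounded order.

## 4 Filters with Optimal Growth Rate

In this section we improve the filters (10). The design starts from the limit $m\to\infty$, in which the zero of order $m$ at $z=1$ turns into exponential decay.

### 4.1 The Limit Problem

For $\mu>0$, let $\mathcal W_\mu$ be the set of $F\in\mathcal W$ with $F(x)=O(e^{-\mu\zeta(x)})$ as $x\uparrow1$. These sets are classical ideals of $\mathcal W$, see Kahane (1973). We prove the properties that we need.

For $F\in\mathcal W_\mu$, regard $e^{\mu\zeta}F$ as a function of $\zeta$ in the right half-plane. It has exponential type and is bounded on the imaginary axis and on the positive real axis. The Phragmén–Lindelöf principle, applied to the two quadrants and then to the half-plane, gives
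$$|F(z)|\le\|F\|\,e^{-\mu\operatorname{Re}\zeta(z)},\qquad|z|<1.\tag{12}$$
Define
$$\Phi(\mu)=\inf\{\|F\|:F\in\mathcal W_\mu,\ F(0)=1\},\qquad\rho(\Lambda)=\frac{1}{\pi\sup\{\mu>0:\Phi(\mu)\le\Lambda\}}.\tag{13}$$

**Proposition 8.** The function $\Phi$ is strictly increasing and satisfies
$$\max\{e^\mu,\ 1+\cosh\sqrt{8\mu}\}\le\Phi(\mu)\le1+(8+4\mu)e^\mu.\tag{14}$$
Moreover, $\Phi(\pi^2/(8c))=\Lambda_c$ for every positive integer $c$. Consequently, $0<\rho(\Lambda)<\infty$ for all $\Lambda>2$, and
$$\rho(\Lambda_c)=\frac{8c}{\pi^3},\qquad\rho(\Lambda)\sim\frac1{\pi\ln\Lambda}\quad(\Lambda\to\infty).\tag{15}$$

**Proof.** Setting $z=0$ in (12) gives $\Phi(\mu)\ge e^\mu$. The normalized function $(1-z)^2e^{\mu(1-\zeta)}$ has a derivative bounded by $(4+2\mu)e^\mu$ in the disc, so (2) gives the upper bound in (14).

For the remaining claims we use the transmutation between the wave and heat equations, cf. Kannai (1977). For normalized $F\in\mathcal W$, define the even continuous function
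$$h_F(y)=\cosh y+\sum_{j\ge1}f_j\cos\big(y\sqrt{j-1}\big).$$
Termwise integration gives
$$e^sF(e^{-s})=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-y^2/(4s)}h_F(y)\,dy,\qquad s>0.\tag{16}$$
With $a=\sqrt{8\mu}$ we claim that
$$F\in\mathcal W_\mu\iff h_F=0\text{ on }[0,a].\tag{17}$$
Since $\zeta(e^{-s})=2/s+O(s)$, the left-hand side means that (16) is $O(e^{-a^2/(4s)})$ as $s\downarrow0$. The contribution of $y\ge a$ to (16) always has this order, because $|h_F(y)|\le\|F\|e^y$ and $y^2\ge a^2+(y-a)^2$ there. This proves the implication from right to left.

If $F\in\mathcal W_\mu$, the same estimate with $\tau=1/(4s)$ shows that
$$g(\tau)=\int_0^ae^{\tau(a^2-y^2)}h_F(y)\,dy=O(\tau^{-1/2})\qquad(\tau\to+\infty).$$
The function $g$ is entire of exponential type and bounded for $\operatorname{Re}\tau\le0$. By Phragmén–Lindelöf in the other two quadrants it is bounded everywhere, so $g=0$ by Liouville's theorem. Thus $h_F$ is orthogonal on $[0,a]$ to all polynomials in $a^2-y^2$. These are dense in $C[0,a]$, which proves (17).

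Evaluating (17) at $y=a$ gives $\|F\|\ge1+\cosh a$, which completes (14). For $a=\pi/\sqrt c$, the Fourier series of $\cosh$ on $[-a,a]$ is
$$\cosh y=\frac{\sinh a}{a}\sum_{n\in\mathbb Z}\frac{(-1)^n\cos(yn\sqrt c)}{1+cn^2}.$$
By (17), the function
$$F(z)=1-\frac{\sinh a}{a}\sum_{n\in\mathbb Z}\frac{(-1)^nz^{1+cn^2}}{1+cn^2}$$
therefore belongs to $\mathcal W_\mu$. Setting $y=a$ in the series shows $\|F\|=1+\cosh a=\Lambda_c$.

For strict monotonicity, let $0<\mu'<\mu$ and $\varepsilon=\sqrt{8\mu}-\sqrt{8\mu'}$. Given a normalized $F\in\mathcal W_\mu$, set $\tilde f_0=1$ and $\tilde f_j=f_j\cos(\varepsilon\sqrt{j-1})/\cosh\varepsilon$ for $j\ge1$. Then
$$h_{\tilde F}(y)=\frac{h_F(y+\varepsilon)+h_F(y-\varepsilon)}{2\cosh\varepsilon}$$
vanishes on $[0,\sqrt{8\mu'}]$. Hence $\Phi(\mu')-1\le(\Phi(\mu)-1)/\cosh\varepsilon$. The statements on $\rho$ now follow from (13). ∎

### 4.2 Filters of Finite Order

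We return to finite $m$ by replacing the factor $e^{-\mu\zeta}$ with a high-pass filter of Butterworth (1930). Such filters are common in practical noise shaping, see Schreier and Temes (2005).

**Lemma 9.** Let $\Phi(\mu)<\Lambda$. For all sufficiently large $m$ there is a normalized polynomial $G_m$ that satisfies (7) and
$$\|G_m\|\le Cm^3\Big(\frac{m}{\pi\mu}\Big)^m,$$
with $C$ independent of $m$.

**Proof.** *Step 1: Factorization.* Choose a normalized $F\in\mathcal W_\mu$ with $\|F\|<\Lambda$. For $0<\tau<1$ let $E_\tau=(1-z)/(1-\tau z)$. Then
$$\|E_\tau\|=2,\qquad\|(1-E_\tau)(1-z)\|=2(1-\tau).$$
Since $F(1)=0$, $F$ is a limit in $\mathcal W$ of polynomial multiples of $1-z$. Therefore $E_\tau F\to F$, and hence $E_\tau^5F\to F$, as $\tau\uparrow1$. Fix $\tau$ such that the normalized function $F_1=E_\tau^5F$ has $\|F_1\|<\Lambda$.

By (12), $H=(1-z)^2e^{\mu\zeta}F$ is bounded and analytic in the disc. On the unit circle $\zeta$ is imaginary and $\zeta'=2/(1-z)^2$. So $(1-z)^2e^{\mu\zeta}$ is Lipschitz there and has an absolutely convergent Fourier series. The same then holds for its product with $F$, which is the boundary function of $H$. Thus $H\in\mathcal W$ and
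$$F_1=(1-z)^3e^{-\mu\zeta}Q,\qquad Q=\frac{H}{(1-\tau z)^5}\in\mathcal W.\tag{18}$$

*Step 2: Approximation of $e^{-\mu\zeta}$.* Put
$$\nu=\mu\sin\frac{\pi}{2m},\qquad\nu_j=\nu\exp\Big(\mathrm i\pi\frac{2j-1-m}{2m}\Big),\qquad W_m=\prod_{j=1}^m\frac1{1+\nu_j\zeta}.$$
The set of the $\nu_j$ is closed under conjugation, and
$$\sum_j\nu_j=\mu,\qquad\operatorname{Re}\nu_j\ge\nu^2/\mu,\qquad m\nu\le\pi\mu/2.$$
Taking real parts of $1/\nu_j+\zeta$ and of $1/\zeta+\nu_j$ gives
$$|1+\nu_j\zeta|\ge\frac\nu\mu\max\{1,\nu|\zeta|\},\qquad\operatorname{Re}\zeta\ge0.\tag{19}$$
For imaginary $\zeta$ the Butterworth identity $|W_m|^{-2}=1+|\nu\zeta|^{2m}$ holds. By the maximum principle, $|W_m|\le1$ for $\operatorname{Re}\zeta\ge0$. From (19) we also get
$$1\le|1+\nu_j\zeta|+\nu|\zeta|\le|1+\nu_j\zeta|(1+\mu|\zeta|),$$
and therefore
$$\Big|\frac{dW_m}{d\zeta}\Big|\le\sum_j\frac{\nu}{|1+\nu_j\zeta|}\le\frac{\pi\mu}2(1+\mu|\zeta|).$$
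Since $|\zeta|\le2/|1-z|$ and $|\zeta'|=2/|1-z|^2$, the $z$-derivative of $(1-z)^3W_m$ is bounded in the disc, uniformly in $m$.

On bounded sets of complex $\zeta$ we have $\ln W_m=-\mu\zeta+O(1/m)$. Hence $W_m\to e^{-\mu\zeta}$, together with its derivative, at every $z\ne1$. Dominated convergence in (2) gives $\|(1-z)^3(W_m-e^{-\mu\zeta})\|\to0$. By (18),
$$(1-z)^3W_mQ\to F_1\quad\text{in }\mathcal W.\tag{20}$$

*Step 3: Size of the quotient.* Write $W_m=(1-z)^mU_m$ with
$$U_m=\prod_{j=1}^m\big(1-z+\nu_j(1+z)\big)^{-1}.$$
Since $|1-z|+|1+z|\ge2$, we have $\max\{|1-z|,\nu|1+z|\}\ge b:=2\nu/(1+\nu)$. By (19), each term $1-z+\nu_j(1+z)$ has modulus at least $\nu b/\mu$ in the closed disc. So $U_m$ has no poles there, and $|U_m'/U_m|=O(m^3)$. On the unit circle,
$$|U_m|^{-2}=|1-z|^{2m}+\nu^{2m}|1+z|^{2m}\ge b^{2m}.$$
Since $b=\frac{\pi\mu}{m}(1+O(1/m))$, inequality (2) yields $\|U_m\|=O(m^3)(m/(\pi\mu))^m$.

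Now let $\tilde G_m=(1-z)^3QU_m$. By (20), $\tilde G_m(0)\to1$ and $\|(1-z)^m\tilde G_m\|\to\|F_1\|<\Lambda$. For large $m$, the series $\tilde G_m/\tilde G_m(0)$ thus has the required norm and satisfies (7) strictly. A sufficiently long Taylor polynomial of it is the desired $G_m$. ∎

**Theorem 10.** Consider plant (3) and let $\Lambda>2$. The polynomials $G_m$ can be chosen such that the controller (5), (8) has, globally, the accuracy constant $A_0=\Lambda$ and accuracy constants $A_p$ at all orders $p\ge1$ with
$$\limsup_{p\to\infty}\frac{A_p^{1/p}}{p}\le\rho(\Lambda).$$

**Proof.** Let $B_m(\Lambda)$ be the infimum of $\|G_m\|$ over all normalized polynomials satisfying (7). It is finite by (11) and at least one. Choose admissible $G_m$ with $\|G_m\|\le2B_m(\Lambda)$.

Let $\rho'>\rho(\Lambda)$ and pick $\mu$ with $\rho(\Lambda)<1/(\pi\mu)<\rho'$. Strict monotonicity of $\Phi$ gives $\Phi(\mu)<\Lambda$. By Lemma 9, there is $C'$ with $\|G_m\|\le C'(\rho'm)^m$ for all $m\ge1$. If $\rho'p\ge1$, then $(\rho'm)^m\le(\rho'p)^p$ for all $m\le p$. So (9) gives $A_p\le\max\{\Lambda,C'(\rho'p)^p\}$, and $\rho'>\rho(\Lambda)$ was arbitrary. ∎

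For a fixed degree, minimizing $\|G_m\|$ subject to (7) is a linear program. Unlike Corollary 6, Theorem 10 gives no explicit bound on the degrees, and hence none on the settling indices.

## 5 Lower Bounds on the Control Accuracy

### 5.1 Reduction to a Linear Filter

We first show that the guarantees of any controller at two orders imply corresponding bounds for one linear filter. The argument is a two-class version of the Hahn–Banach argument of optimal recovery, see Micchelli and Rivlin (1977).

**Lemma 11.** Let a controller have accuracy constants $A_q$ and $A_p$. Then there is a normalized $R\in\mathcal W$ with
$$|R(e^{\mathrm i\omega})|\,S(\omega)\le A_n\omega^n,\qquad0<\omega\le\pi,\tag{21}$$
for $n\in\{q,p\}$. If $q=0$, then also $\|R\|\le A_0$. If the controller is linear, a single $R$ satisfies (21) at all orders $n$ at which the controller has an accuracy constant.

**Proof.** Let $X$ be the space of smooth, compactly supported real functions on $\mathbb R$, and put $\bar f_j=\int_j^{j+1}f(x)\,dx$. For $f\in X$ consider $\sigma_0=0$ and the disturbance
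$$w(t)=\varepsilon f(k+1-t/T).$$
It satisfies $w_{k-j}=\varepsilon\bar f_j$ and $|w^{(n)}|\le\varepsilon T^{-n}\|f^{(n)}\|_\infty$. It vanishes near $t=0$ when $k$ is large. Choosing first $\varepsilon>0$ small and then $k$ large, Definition 1 gives
$$|\sigma_{k+1}|\le\varepsilon TA_n\|f^{(n)}\|_\infty.\tag{22}$$

Let $V$ be the subspace of pairs $(f,g)\in X\times X$ with $\bar f_j=\bar g_j$ for all $j\ge1$. For such a pair and common $\varepsilon,k$, the two disturbances have the same $w_0,\dots,w_{k-1}$. They therefore produce the same $\sigma_k$ and $u_k$, and the two values of $\sigma_{k+1}$ differ by $\varepsilon T(\bar f_0-\bar g_0)$. Using (22) at order $q$ for $f$ and at order $p$ for $g$, we obtain
$$|\bar f_0-\bar g_0|\le A_q\|f^{(q)}\|_\infty+A_p\|g^{(p)}\|_\infty\qquad\text{on }V.$$

By the Hahn–Banach theorem, $\bar f_0-\bar g_0$ extends from $V$ to a linear functional $L$ on $X\times X$ with the same bound. The difference $L(f,g)-(\bar f_0-\bar g_0)$ vanishes on $V$, so it is a linear function of the finitely supported sequence $(\bar f_j-\bar g_j)_{j\ge1}$. Hence $L(f,g)=\sum_{j\ge0}r_j(\bar f_j-\bar g_j)$ with $r_0=1$. Setting one of the two functions to zero yields
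$$\Big|\sum_{j\ge0}r_j\bar f_j\Big|\le A_n\|f^{(n)}\|_\infty\qquad\forall f\in X\tag{23}$$
for $n\in\{q,p\}$.

For a linear controller we obtain (23) differently. Here $\sigma_{k+1}=T\sum_{j=0}^kr_{k,j}w_{k-j}$ with $r_{k,0}=1$. Applying (22) to a bump function supported in $(j,j+1)$ shows that $(r_{k,j})_k$ is bounded for each $j$. Along a diagonal subsequence, $r_{k,j}\to r_j$ for all $j$. Passing to the limit in (22) gives (23) at every order with an accuracy constant.

It remains to evaluate (23). Take $\varphi\in X$ supported in $(0,1)$ with integral one, and let $f(x)=\sum_{j=0}^{N}\operatorname{sign}(r_j)\varphi(x-j)$. As $N\to\infty$, this gives $\|R\|\le A_n\|\varphi^{(n)}\|_\infty<\infty$. For $n=0$ it gives $\|R\|\le A_0$, since $\|\varphi\|_\infty$ can be arbitrarily close to one.

Next take $f(x)=\chi(x/N)\cos(\omega x+\vartheta)$, where $\chi\in X$ and $0\le\chi\le1=\chi(0)$. As $N\to\infty$,
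$$\|f^{(n)}\|_\infty\le\omega^n+O(1/N),\qquad\bar f_j\to S(\omega)\cos\big(\omega(j+\tfrac12)+\vartheta\big).$$
Dominated convergence in (23) and maximization over $\vartheta$ give (21). ∎

### 5.2 Arbitrary Controllers

Lemma 11 makes the sensitivity integral of Bode (1945), here (1) with $x=0$, applicable to nonlinear controllers. This gives an explicit bound at finite orders.

**Proposition 12.** Let a controller for (3) have accuracy constants $A_q$ and $A_p$ with $q<p$. Then $\ell=\ln A_q+(q+1)\beta$ is positive. If $p-q\ge\ell$, then
$$A_p\ge A_q\Big(\frac{p-q}{\pi\ell}\Big)^{p-q}.\tag{24}$$

**Proof.** On $(0,\pi)$, the function $\ln\omega$ has mean $\beta$ and $\ln|1-e^{\mathrm i\omega}|$ has mean zero. So $\ln S$ has mean $-\beta$. Let $0<\xi\le1$. In (1) with $x=0$, insert (21) with $n=p$ for $\omega\le\pi\xi$ and with $n=q$ otherwise. This gives
$$0\le\ell+\xi\ln\frac{A_p}{A_q}+(p-q)\,\xi\,\big(\ln(\pi\xi)-1\big).\tag{25}$$
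The last two terms have a negative sum for small $\xi$, so $\ell>0$. The choice $\xi=\ell/(p-q)$ yields (24). ∎

Thus a guarantee at any one order forces factorial growth at the higher orders. To obtain the exact base, we also use the $\ell^1$ bound in Lemma 11.

**Lemma 13.** Let $\mu>0$. Suppose that for infinitely many $p$ there is a normalized $R_p\in\mathcal W$ with
$$\|R_p\|\le\Lambda,\qquad|R_p(e^{\mathrm i\omega})|\le2\Big(\frac{p\,\omega}{\pi\mu}\Big)^p,\quad0<\omega\le\pi.$$
Then $\Phi(\mu)\le\Lambda$.

**Proof.** Along a subsequence, the coefficients of $R_p$ converge to those of a normalized $F$ with $\|F\|\le\Lambda$. Then $R_p(x)\to F(x)$ for each $x\in[0,1)$.

For $p\ge\mu$, apply (1) to $R_p$, using the second bound for $\omega\le\pi\mu/p$ and $|R_p|\le\Lambda$ elsewhere. The kernel $\Pi_x$ has mean one and $\Lambda\ge1$. The substitution $\omega=\pi\mu v/p$ therefore gives
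$$\ln|R_p(x)|\le\ln\Lambda+\mu\int_0^1\Pi_x\Big(\frac{\pi\mu v}{p}\Big)\Big(\frac{\ln2}{p}+\ln v\Big)dv.$$
Since $\Pi_x(0)=\zeta(x)$, the right-hand side tends to $\ln\Lambda-\mu\zeta(x)$. Hence $F\in\mathcal W_\mu$. ∎

**Theorem 14.** Let $\Lambda>2$. If a controller for (3) has an accuracy constant $A_0\le\Lambda$ and accuracy constants $A_p$ at infinitely many orders, then along these orders
$$\liminf_{p\to\infty}\frac{A_p^{1/p}}{p}\ge\rho(\Lambda).$$
In particular, the controller of Theorem 10 has $A_p^{1/p}/p\to\rho(\Lambda)$, and this limit is the best possible.

**Proof.** Otherwise there is $\mu$ with $1/(\pi\mu)<\rho(\Lambda)$ and $A_p\le(p/(\pi\mu))^p$ for infinitely many $p$. Apply Lemma 11 to each of the pairs $(0,p)$. Since $S\ge2/\pi$, the resulting filters satisfy the assumptions of Lemma 13. Thus $\Phi(\mu)\le\Lambda$, and (13) gives the contradiction $\rho(\Lambda)\le1/(\pi\mu)$. ∎

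**Remark 15.** A filter $R=(1-z)^mG$ satisfies $|R(e^{\mathrm i\omega})|\le\|G\|\omega^m$. Lemmas 9 and 13 therefore also show
$$B_m(\Lambda)^{1/m}/m\to\rho(\Lambda).$$
This determines the growth rate in the filter design problem of Deift et al. (2011) without their restriction to minimal support. For $\Lambda=\Lambda_c$, the filters (10) have the base $c/e\approx0.368c$, and those of Deift et al. have the base $ec/\pi^2\approx0.275c$. The optimum is $8c/\pi^3\approx0.258c$.

### 5.3 Linear Controllers

The filter in Lemma 11 generally depends on the pair of orders, as it does in (8). A linear controller must serve all orders with one filter. This leads to a condition of Denjoy–Carleman type.

**Theorem 16.** If a linear, possibly time-varying, controller for (3) has accuracy constants $A_p$ at infinitely many orders $p\ge1$, then along these orders
$$\sum_pA_p^{-1/p}<\infty\qquad\text{and}\qquad\frac{A_p^{1/p}}{p}\to\infty.$$

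**Proof.** Let $R$ be the single filter from Lemma 11, and define
$$\psi(\omega)=\ln\frac{2\|R\|}{|R(e^{\mathrm i\omega})|}\ge0.$$
By (1) with $x=0$, $\psi$ is integrable on $(0,\pi)$. Put $\omega_p=\min\{\pi,A_p^{-1/p}/e\}$. For $0<\omega\le\omega_p$, inequality (21) gives $|R(e^{\mathrm i\omega})|\le2e^{-p}$, so $\psi(\omega)\ge p$. The set $\{\psi\ge p\}$ thus has measure at least $\omega_p$. Consequently,
$$\sum_p\omega_p\le\int_0^\pi\psi\,d\omega<\infty,\qquad p\,\omega_p\le\int_{\{\psi\ge p\}}\psi\,d\omega\to0.$$
In particular $\omega_p=A_p^{-1/p}/e$ for all large $p$, and both claims follow. ∎

Compared with the controller of Corollary 6, every linear controller therefore loses a factor that grows faster than any exponential in $p$.

## 6 Range of Orders with the Accuracy of the RESMC

We now determine on which ranges of orders the constant $A_p=1$ can be retained. Let
$$\gamma=1+\pi\beta=\int_1^\pi\ln\omega\,d\omega\approx1.4547.$$

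**Theorem 17.** Consider plant (3).

(a) If a controller has the accuracy constants $A_q=A_p=1$ with $q<p$, then $p+1\le\gamma(q+1)$.

(b) Let $1<\gamma'<\gamma$. For every sufficiently large $q$ there is a linear controller that has, globally, the accuracy constant $A_p=1$ at all orders $q\le p\le\gamma'q$.

**Proof.** (a) Inequality (25) with $\xi=1/\pi$ reads $p-q\le\pi\beta(q+1)$.

(b) Choose positive integers $m,n$ with $\gamma'<n/m<\gamma$. The function
$$\Psi(\omega)=\frac{\min\{|\omega|^m,|\omega|^n\}}{|1-e^{\mathrm i\omega}|^n},\qquad\Psi(0)=1,$$
is even, positive and continuous on $[-\pi,\pi]$. The mean of $\ln\Psi$ is $(m\gamma-n)/\pi>0$. By the Weierstrass theorem, some cosine polynomial $\sum_{j\ge1}b_j\cos j\omega$ without constant term lies strictly below $\ln\Psi$. Let $Q$ be a sufficiently long Taylor polynomial of $\exp(\sum_{j\ge1}b_jz^j)$. Then $Q$ is normalized, and $|Q(e^{\mathrm i\omega})|\le\theta\,\Psi(\omega)$ for some $\theta<1$.

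Let $d$ be the degree of $Y=(1-z)^nQ$. We have
$$|Y(e^{\mathrm i\omega})|\le\theta\min\{|\omega|^m,|\omega|^n\}$$
on $[-\pi,\pi]$. This extends to all real $\omega$, because the left-hand side is periodic and the right-hand side increases with $|\omega|$.

Set $N=\lfloor q/m\rfloor$ and $R=Y^N$, and use (5) with $\hat w_k=\hat w_k[R]$. For $mN\le p\le nN$, the polynomial $R$ is divisible by $(1-z)^p$ and satisfies $|R(e^{\mathrm i\omega})|\le\theta^N|\omega|^p$. The Fourier transform of the kernel $K$ in Lemma 3 is then bounded by $\theta^N|S|$. Plancherel's identity and the Cauchy–Schwarz inequality give
$$\|K\|_{L^2}\le\theta^N,\qquad\|K\|_{L^1}\le\theta^N\sqrt{dN+1}.$$
For large $q$ the last bound is at most one, and $[q,\gamma'q]\subset[mN,nN]$. The claim follows from (6). ∎

## 7 Examples

First consider the order $p=6$, which Andritsch et al. (2026) use in their simulations. By Theorem 17(a), a controller with the accuracy $T^7D$ at this order cannot have the accuracy $T^{q+1}D$ at any order $q\le3$. The deadbeat filter $(1-z)^6$ has $A_6=1$, and its best constant at order zero is $A_0=64$.

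For comparison, use (8), (10) with $c=1$ and cap $P_k$ at six. The proof of Lemma 5 gives the constants
$$A_p=\max\Big\{\max_{m\le6-p}\|(1-z)^mG_m\|,\ \max_{m\le p}\|G_m\|\Big\},$$
which hold for $k\ge27$ and are listed in Table 1.

| $p$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $A_p$ | 7.34 | 6.86 | 6.23 | 5.34 | 4.17 | 14.17 | 61.39 |

*Table 1. Accuracy constants guaranteed simultaneously by one controller, rounded upward.*

Second, suppose that a controller must stay within a factor of two of the implicit super-twisting controller on Lipschitz disturbances, i.e., $A_1=2$. Then (24) gives $A_6>22$ and $A_{10}>3\cdot10^4$, whatever the structure of the controller.

Finally, let $|w^{(p)}|\le W\Omega^p$ for all $p\ge0$, as for a sinusoid of amplitude $W$ and frequency $\Omega$. The controller of Theorem 10 satisfies (4) at every order, so we may choose $p=\lfloor1/(e\rho(\Lambda)\Omega T)\rfloor$ in the analysis. Without knowing $W$ or $\Omega$, it achieves after finitely many steps
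$$|\sigma_k|\le TW\exp\Big(-\frac{1+o(1)}{e\,\rho(\Lambda)\,\Omega T}\Big),\qquad\Omega T\to0.$$
No fixed linear loop $\sigma_{k+1}=T(Rw)_k$ with normalized $R\in\mathcal W$ satisfies such a bound for all sinusoids. Its function $\ln|R(e^{\mathrm i\omega})|$ would not be integrable at zero, contradicting (1).

## 8 Conclusion

In the nominal sampled-data problem, the accuracy order $T^{p+1}$ and the scaling with the disturbance bound do not require knowledge of the disturbance model order. The constant does. For settling times that are uniform over each disturbance class, the constant one can be kept only between orders whose ratio is asymptotically at most $\gamma\approx1.4547$. Covering all orders with $A_0=\Lambda>2$ costs exactly $((\rho(\Lambda)+o(1))p)^p$, and this growth is attained by a nonlinear controller and by no linear one. Intersample errors and disturbance models coupled with the plant are not treated here.
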